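# Learning Bayesian Networks: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chickering, Geiger, and Heckerman that learning a Bayesian network with at most $k$ parents per node is NP-complete for every $k>1$, even for the BDe metric with prior equivalence. First, we encode a graph as a list of desired configurations $a\to c\leftarrow b$. Next, using three coin tosses per configuration, we build a prior under which each omitted configuration costs at least a factor of two in score. Finally, we show that the best structures correspond to the smallest vertex covers. The same construction serves every $k>1$. It uses binary variables, a single case, and a uniform prior over structures, and it relies on no earlier result except the NP-completeness of VERTEX COVER.

## 1 Introduction

A score-based learner looks for the network structure that best accounts for a database, as judged by a scoring metric. A standard choice is the BDe metric [Heckerman et al., 1995], whose likelihood term is the same for any two structures that encode the same independencies. When each node may have only one parent, a best structure can be found in polynomial time [Edmonds, 1967, Chow and Liu, 1968]. Chickering, Geiger, and Heckerman (1995), whom we abbreviate as CGH, proved that the problem is NP-complete as soon as two parents are allowed; see also Chickering (1996). Hardness for the more general BD metric already followed from Höffgen (1993).

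The proof of CGH starts from a degree-bounded feedback arc set problem and runs through twelve lemmas and theorems. It uses five visible and ten hidden nodes per arc, two tuned probability tables, and a d-separation analysis of the possible parent sets. For $k>2$, it assigns prior probability zero to structures with large parent sets, and justifies this by a theorem on arc reversals.

Much shorter reductions are known when the local scores may be chosen freely. Ordyniak and Szeider (2010) give one, which they attribute to Chickering, that rewards each node for a prescribed parent set. Their scores distinguish a single edge from its reversal, however, so the argument does not prove the theorem of CGH. Other hardness results concern polytrees [Dasgupta, 1999], paths [Meek, 2001], chordal graphs [Srebro, 2001, Hemmecke et al., 2010], or the large-sample limit with $k\ge3$ [Chickering et al., 2004].

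In this paper, we show that the simple strategy of rewarding prescribed parents can be carried out within the BDe metric. We reward the edges $a\to c\leftarrow b$, and in exchange we accept a penalty for an edge between $a$ and $b$. The intended structures never pay this penalty, and it can only hurt their competitors. Consequently, we need no case analysis of unintended parent sets and no separate argument for $k>2$.

Several ingredients are borrowed. From CGH we take the single all-ones case, the use of hidden variables to define the prior, and the idea of a node that favors one pair of parents. Turning each undirected edge into a directed cycle is Karp's (1972) reduction to feedback vertex set. Auxiliary nodes that cut parent sets down to size two appear in Cussens et al. (2017), and hard distributions assembled from independent coins appear in Dasgupta (1999). That a score-equivalent metric may weight a triple and a pair separately is explained by the characteristic imsets of Hemmecke et al. (2010). Our contribution is the three-coin distribution of Section 3.1 and the direct argument that it permits.

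## 2 Review of the BDe Metric

Let $U=\{x_1,\ldots,x_n\}$ be a set of discrete variables, and let $D$ be a database of cases, each of which assigns a state to every variable. A *structure* $B$ is a directed acyclic graph on $U$. We write $\Pi_i$ for the parents of $x_i$ in $B$, and $N_{ijl}$ for the number of cases in which $\Pi_i$ is in configuration $j$ and $x_i$ is in state $l$.

The BDe metric is specified by relative prior probabilities $\rho(B)$, an equivalent sample size $N'>0$, and a joint distribution $q$ on $U$. Its Dirichlet exponents are

$$N'_{ijl}=N'\,q(x_i=l,\ \Pi_i=j). \tag{1}$$

With $N_{ij}=\sum_l N_{ijl}$ and $N'_{ij}=\sum_l N'_{ijl}$, the score of $B$ is

$$M(D,B)=\rho(B)\prod_{i,j}\frac{\Gamma(N'_{ij})}{\Gamma(N'_{ij}+N_{ij})}\prod_l\frac{\Gamma(N'_{ijl}+N_{ijl})}{\Gamma(N'_{ijl})}. \tag{2}$$

*Prior equivalence* is the requirement that $\rho$ agree on structures that encode the same independencies. For a fixed integer $k$, the problem studied by CGH is the following.

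**$k$-LEARN**
INSTANCE: Variables $U$, a database $D$, a prior-equivalent $\rho$, exponents of the form (1) for parent sets of size at most $k$, and a threshold $p$.
QUESTION: Is $M(D,B)\ge p$ for some structure $B$ with at most $k$ parents per node?

Numbers are rational and written in binary, and $\rho$ is given in a form that can be evaluated in polynomial time. As in CGH, a legitimate instance must have all of its exponents come from one joint distribution $q$.

## 3 $k$-LEARN is NP-Complete

Membership in NP follows from the identity $\Gamma(z+N)/\Gamma(z)=z(z+1)\cdots(z+N-1)$. For a database of $m$ cases, it expresses Equation 2 as $\rho(B)$ times a quotient of two products of $nm$ rationals each. Thus a proposed structure can be scored exactly in polynomial time.

For hardness, we describe the reduction in Section 3.1 and verify it in Section 3.2. The two lemmas that it uses are proved in Section 3.3.

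### 3.1 Reduction from VERTEX COVER to $k$-LEARN

Fix $k\ge2$ and any rational $N'>0$. The following problem is NP-complete [Karp, 1972].

**VERTEX COVER**
INSTANCE: A simple undirected graph $G=(V,E)$ and an integer $0\le K\le|V|$.
QUESTION: Is there a set of at most $K$ vertices that meets every edge?

We may assume that $G$ has no isolated vertices.

**Variables.** For each vertex $v$, of degree $d$, we put in $U$ a *chain* of binary variables $v_0,\ldots,v_d$. We denote its last variable $v_d$ by $v^*$. We list the neighbors of $v$ in any order, and give $v$ the $d$ *triples*

$$(v_{j-1},\ u^*,\ v_j),\qquad j=1,\ldots,d,\quad\text{where $u$ is the $j$th neighbor of $v$}. \tag{3}$$

Let $T$ be the set of all triples. Then $|T|=2|E|$ and $n=|V|+2|E|$. A structure $B$ *realizes* the triple $(a,b,c)$ if it contains both $a\to c$ and $b\to c$. We write $\mu(B)$ for the number of triples that $B$ does not realize.

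**Distribution.** Independently for each triple $(a,b,c)$, perform the following experiment.

> Toss three independent fair coins $\alpha,\beta,\gamma\in\{0,1\}$. If $\gamma=0$, replace $\beta$ by $1-\alpha$. Then hand the bits $\alpha,\beta,\gamma$ to $a,b,c$, respectively.

In addition, hand each variable an independent fair bit of its own. Set a variable to 1 if all of its bits are 1, and to 0 otherwise. Let $q$ be the resulting distribution on $U$.

With positive probability, all bits coming from triples equal 1, and then each variable equals its private bit. Hence $q$ is strictly positive, and Equation 1 defines valid exponents.

**Database and structure prior.** We let $D$ hold one case, in which every variable is 1. We set $\rho(B)=1$ for all $B$, so prior equivalence holds.

For $S\subseteq U$, let $f(S)$ be the probability under $q$ that all variables in $S$ equal 1. Because $\Gamma(z+1)=z\Gamma(z)$, Equations 1 and 2 reduce to

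$$M(D,B)=\prod_{i=1}^n\frac{f(\Pi_i\cup\{x_i\})}{f(\Pi_i)}. \tag{4}$$

Call a triple $(a,b,c)$ *open in $S$* if $a,b\in S$ and $c\notin S$. Let $h(S)$ be the number of triples open in $S$, and let $w(S)$ be the number of bits held by the variables in $S$. Put $\lambda=2^{-n-2|T|}$.

**Lemma 1** *For every $S\subseteq U$, we have $f(S)=2^{-w(S)-h(S)}$.*

**Lemma 2** *Every structure $B$ satisfies $M(D,B)\le\lambda\,2^{-\mu(B)}$. Equality holds if $a$ and $b$ are nonadjacent in $B$ for every triple $(a,b,c)$.*

**Threshold.** We set $p=\lambda\,2^{-K}$.

To see that the reduction takes polynomial time, we need only compute the exponents. For disjoint sets $S,Z\subseteq U$, inclusion–exclusion gives

$$q(\text{all of $S$ are }1,\ \text{all of $Z$ are }0)=\sum_{Y\subseteq Z}(-1)^{|Y|}f(S\cup Y).$$

Equation 1 requires only the $O(n^{k+1})$ such probabilities with $|S|+|Z|\le k+1$. Each is a sum of at most $2^{k+1}$ terms, and Lemma 1 gives each term as an explicit rational of $O(n)$ bits.

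### 3.2 Proof of NP-Hardness

We treat the two directions of the reduction in turn.

**Theorem 3** *If $G$ has a vertex cover $C$ with $|C|\le K$, then some structure $B$ with at most two parents per node has $M(D,B)\ge p$.*

**Proof:** Discard the last triple of each vertex in $C$. Let $B$ consist of the edges $a\to c$ and $b\to c$ for each remaining triple $(a,b,c)$. No variable is the third entry of two triples, so each node has at most two parents. Also, $\mu(B)\le K$.

To see that $B$ is acyclic, list the variables in three groups, using increasing index within a chain in the second and third:

1. the variables $v^*$ with $v\in C$;
2. the chains of the vertices $v\notin C$;
3. the remaining variables.

Nodes in the first group have no parents, nor do the nodes $v_0$. Any other node $v_j$ has two parents: $v_{j-1}$, which precedes it, and $u^*$ for a neighbor $u$ of $v$. If $v_j$ is in the second group, then $u\in C$ because $C$ is a cover, so $u^*$ is in the first. If $v_j$ is in the third group, then all starred variables precede it. Thus every edge points forward.

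Finally, consider a triple $(v_{j-1},u^*,v_j)$. An edge between different chains always starts at a starred variable, and $v_{j-1}$ is not starred. The only possible edge from $u^*$ into the chain of $v$ ends at $v_j$. Hence $v_{j-1}$ and $u^*$ are nonadjacent, and Lemma 2 gives $M(D,B)=\lambda\,2^{-\mu(B)}\ge p$. □

**Theorem 4** *If some structure $B$, with any number of parents per node, has $M(D,B)\ge p$, then $G$ has a vertex cover of size at most $K$.*

**Proof:** Let $C$ be the set of vertices that have an unrealized triple. By Lemma 2, $|C|\le\mu(B)\le K$.

Suppose that $u$ and $v$ are adjacent in $G$ and that neither is in $C$. All triples of $v$ are realized, so $B$ contains a directed path $u^*\to v_j\to\cdots\to v^*$, where $u$ is the $j$th neighbor of $v$. By symmetry, $B$ also contains a directed path from $v^*$ to $u^*$. This contradicts acyclicity, so $C$ is a cover. □

Theorems 3 and 4, together with membership in NP, give the main result.

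**Theorem 5** *For every $k>1$, $k$-LEARN with the BDe metric and prior equivalence is NP-complete. This remains true when all variables are binary, the database has one case, the structure prior is uniform, and $N'$ is any fixed positive rational.*

### 3.3 Proof of Lemmas

**Proof of Lemma 1:** Consider the final bits $\alpha,\beta,\gamma$ of one triple. We claim that any $s$ of them are all 1 with probability $2^{-s}$, except for the pair $\{\alpha,\beta\}$, whose probability is half as large.

Given $\gamma=1$, the bits $\alpha$ and $\beta$ are independent and fair. This settles every set containing $\gamma$. Each of $\alpha$ and $\beta$ is fair given either value of $\gamma$, which settles the other singletons. Lastly, $\alpha=\beta=1$ forces $\gamma=1$, and so has probability $1/8$.

The variables in $S$ are all 1 exactly when their $w(S)$ bits are all 1. The experiments and the private bits are mutually independent, and a triple contributes the exceptional pair exactly when it is open in $S$. Multiplying the probabilities gives $2^{-w(S)}2^{-h(S)}$. □

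**Proof of Lemma 2:** There are $n+3|T|$ bits in all. By Equation 4 and Lemma 1,

$$\log_2M(D,B)=-n-3|T|+\sum_{i=1}^n\bigl[h(\Pi_i)-h(\Pi_i\cup\{x_i\})\bigr].$$

When $x_i$ is added to $\Pi_i$, a triple $(a,b,c)$ ceases to be open exactly when $x_i=c$ and $a,b\in\Pi_i$. These events contribute $+1$ to the sum for each realized triple, or $|T|-\mu(B)$ in total.

The only other contributions are $-1$ each time a triple becomes open. This requires that $x_i$ be one of $a,b$ and that the other be in $\Pi_i$, so it can happen only if $a$ and $b$ are adjacent. Therefore $\log_2M(D,B)\le-n-2|T|-\mu(B)$, with equality when no such pair is adjacent. □

## 4 Summary

We have reproved the theorem of CGH by a direct reduction from VERTEX COVER. The only probability calculation concerns three coins, and a single inequality bounds the score of every structure.

Two further properties can be read off the proof. First, as in CGH, the distribution $q$ comes from a small prior network with hidden nodes. Taking the bits as hidden nodes, and computing each conjunction with two-input AND nodes, gives a network of size $O(|V|+|E|)$. Second, Theorem 4 places no limit on the number of parents. This is why the structure prior can stay uniform for $k>2$. It also shows that, when $q$ is supplied as a prior network, the problem remains NP-hard with a uniform structure prior and no bound on parents at all.
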